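\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ov}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tX}{\tilde X}
\newcommand{\tU}{\tilde U}
\newcommand{\by}{\bar y}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{On the Eigenspace Overlap of Quantized Embeddings:\\ A Short Proof and the Optimal Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding the entries of a word embedding matrix to a few bits often costs little downstream accuracy.
May, Zhang, Dao and R\'e explained this by proving that $b$-bit stochastic rounding has expected eigenspace overlap score at least $1-20/((2^b-1)^2a^4)$, where $a\le 1$ is the normalized smallest singular value.
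Their proof combines the Davis--Kahan theorem with a fourth-moment computation.
We replace it by one chain of elementary inequalities, which uses no probability and quotes no perturbation theorem.
The chain shows that \emph{every} rounding has score at least $1-4/((2^b-1)^2a^2)$.
We then add one scalar parameter to the argument and obtain the exact worst case of the expected score, for all $a$ and $b$.
\end{abstract}

\section{Introduction}
Word embedding matrices are large, and they are commonly compressed before use.
To predict how well a compressed embedding will perform, May et al.~\cite{may} introduced the \emph{eigenspace overlap score}.
They showed that it controls the average excess risk of linear models, and they proved that uniform quantization attains a high score in expectation.
The risk bounds are short computations.
The quantization theorem \cite[Theorem~3]{may} is the main technical result of their paper, and it is our subject.

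Our aim is to prove this theorem from as little as possible.
The original proof, which is the only one we know of, regards quantization as a random perturbation of an $n\times n$ Gram matrix.
Two observations suggest a shorter route.
First, the score depends only on column spaces, so Gram matrices need never be formed.
Second, once they are gone, the worst-case rounding error is already small enough.

We make two contributions.
First, we prove the quantization theorem using only Pythagoras' theorem and the singular value decomposition (SVD).
The conclusion is stronger than the original: it holds for every outcome, the factor $20/a^4$ becomes $4/a^2$, and the hypothesis $n\ge33$ disappears.
The projection step we use is classical in numerical linear algebra \cite{wedin,di,xu}.
We prove it in place, and our point is that nothing else is needed.
Second, we refine the argument to find the best bound on the expected score in terms of $a$ and $b$.

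Section~\ref{sec:background} gives the definitions and recalls the original theorem.
Section~\ref{sec:results} states our results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.
The whole proof of the quantization theorem is Appendix~\ref{app:main}.
The later appendices contain additional results and play no part in that proof.

\section{Background and Motivation}
\label{sec:background}
We define quantization in Section~\ref{sec:quant} and the score in Section~\ref{sec:score}.
Section~\ref{sec:obs} locates the difficulty in the existing proof.

\subsection{Uniform Quantization}
\label{sec:quant}
Let $X\in\RR^{n\times d}$ have rank $d$ and thin SVD $X=USV^T$.
Thus $U\in\RR^{n\times d}$ has orthonormal columns, $S$ is diagonal, and $V\in\RR^{d\times d}$ is orthogonal.
In results on quantization we assume, as in \cite{may}, that
\begin{equation}
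|X_{ij}|\le \frac1{\sqrt d}\ \text{ for all }i,j,
\qquad
\sigma_{\min}=a\sqrt{n/d}\ \text{ with }a\in(0,1],
\label{eq:hyp}
\end{equation}
where $\sigma_{\min}$ is the smallest singular value of $X$.
For an integer $b\ge1$, put $\delta:=1/(2^b-1)$.
Divide $[-1/\sqrt d,1/\sqrt d]$ into $2^b-1$ \emph{cells} of width $2\delta/\sqrt d$.

\begin{definition}
A \emph{$b$-bit rounding} $\tX$ of $X$ replaces each entry by an endpoint of its cell, leaving endpoints fixed.
A random rounding is \emph{unbiased} if $\EE\tX=X$.
The \emph{stochastic uniform quantization} of $X$ is the unbiased rounding with independent entries.
\end{definition}

\subsection{The Eigenspace Overlap Score}
\label{sec:score}
The eigenvectors of $\tX\tX^T$ with nonzero eigenvalues span the column space of $\tX$.
The definition in \cite{may} can therefore be written as follows.

\begin{definition}
Let $\tX$ have $n$ rows and rank $k$, and let the columns of $\tU\in\RR^{n\times k}$ be an orthonormal basis of its column space.
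The \emph{eigenspace overlap score} is
$\ov(X,\tX):=\|\tU^TU\|_F^2/\max(d,k)$.
\end{definition}

We often abbreviate the score to $\ov$.
A rounding has $k\le d$, so its denominator is $d$.
Rounding can lower the rank, and our proofs allow this.
One could instead pad $\tU$ to $d$ orthonormal columns in that case.
Padding can only raise the score, so our bounds hold under either convention.

\subsection{Two Motivating Observations}
\label{sec:obs}
Theorem~3 of \cite{may} states that if \eqref{eq:hyp} holds and $n\ge\max(33,d)$, then the stochastic uniform quantization of $X$ satisfies
\begin{equation}
\EE\big[1-\ov(X,\tX)\big]\le\frac{20}{(2^b-1)^2a^4}.
\label{eq:original}
\end{equation}
With $C:=\tX-X$, the proof in \cite[Appendix~C.1]{may} applies the Davis--Kahan theorem \cite{dk} to the perturbation
$H=\tX\tX^T-XX^T=XC^T+CX^T+CC^T$.
A separate lemma bounds $\EE\|H\|_F^2$.
That lemma treats diagonal and off-diagonal entries in turn, using independence and moments of $C$ up to order four.

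\begin{itemize}
\item First, the Gram matrices create this work.
They introduce the quadratic term $CC^T$, which brings in the higher moments.
They also square the singular values, which produces the power $a^4$.
\item Second, the error $C$ itself is easy to control.
It has $nd$ entries, none larger in magnitude than a cell width, so $\|C\|_F^2\le4n\delta^2$ however the entries are rounded.
\end{itemize}

\section{A Direct Analysis of Uniform Quantization}
\label{sec:results}
Section~\ref{sec:main} gives the result that implies \eqref{eq:original}.
Section~\ref{sec:optimal} sharpens it for unbiased rounding, and Section~\ref{sec:gen} relates it to downstream risk.
Throughout, $Q:=I-\tU\tU^T$ is the orthogonal projection onto the complement of the column space of $\tX$.

\subsection{The Score of an Arbitrary Rounding}
\label{sec:main}
The idea is to estimate $QX$, the part of $X$ outside the column space of $\tX$, from both sides.
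Its squared norm is at least $\sigma_{\min}^2\,d\,(1-\ov)$.
It is also no larger than the rounding error, because $Q\tX=0$.
Comparing the two estimates gives the theorem (proof in Appendix~\ref{app:main}).

\begin{theorem}
\label{thm:main}
If $X$ satisfies \eqref{eq:hyp}, then every $b$-bit rounding $\tX$ of $X$ satisfies
\[
1-\ov(X,\tX)\le\frac{4}{(2^b-1)^2a^2}.
\]
In particular, \eqref{eq:original} holds for all $n\ge d$.
\end{theorem}

Unlike \eqref{eq:original}, this covers deterministic rounding to the nearest endpoint.
For that rule each error is at most half a cell width, and the same proof gives the constant $1$ in place of $4$.

\subsection{The Optimal Bound for Unbiased Rounding}
\label{sec:optimal}
The projection $Q$ annihilates every multiple $t\tX$.
When the rounding is unbiased, taking $t<1$ trades a little bias for a smaller variance.
This loses nothing in the worst case, as the next theorem shows (proof in Appendix~\ref{app:optimal}).
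We write $x_+=\max(x,0)$.

\begin{theorem}
\label{thm:optimal}
Let $w:=\delta^2-(a-1+\delta)_+^2$.
If $X$ satisfies \eqref{eq:hyp}, then every unbiased $b$-bit rounding $\tX$ satisfies
\[
\EE\big[1-\ov(X,\tX)\big]\le\frac{w}{a^2+w}\le\frac1{1+(2^b-1)^2a^2}.
\]
For stochastic uniform quantization and any fixed $d$, $b$ and $a$, the supremum of the left side over all $n$ and all $X$ satisfying \eqref{eq:hyp} equals $w/(a^2+w)$.
\end{theorem}

This bound is always less than one, whereas the right side of \eqref{eq:original} exceeds one whenever $b\le2$.
For a single bit we have $w=1-a^2$, and the theorem reads $\EE[\ov]\ge a^2$.

May et al.\ point out that their bound can be vacuous when the spectrum decays quickly \cite[Appendix~C.2]{may}.
Choosing a separate $t$ for each singular direction shows that one small singular value costs at most $1/d$ (proof in Appendix~\ref{app:spectrum}).

\begin{proposition}
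\label{prop:spectrum}
Let $X$ satisfy \eqref{eq:hyp} and have singular values $\sigma_j=a_j\sqrt{n/d}$.
Its stochastic uniform quantization satisfies
\[
\EE\big[1-\ov(X,\tX)\big]\le\frac1d\sum_{j=1}^d\frac1{1+(2^b-1)^2a_j^2}.
\]
\end{proposition}

\subsection{The Score and Generalization Performance}
\label{sec:gen}
For completeness, we express the two risk bounds of \cite{may} through the same projection $Q$.
Here $X$ and $\tX$ are any fixed matrices with $n$ rows and full column ranks $d$ and $k$.

Let the true labels be $\by=Uz$, where $z$ has mean zero and covariance $\Sigma$.
We observe $y=\by+\epsilon$, where $\epsilon$ is independent of $z$ and has mean zero and covariance $\tau^2I$, with $\tau\ge0$.
For a loss $\ell$, put $f(v,y)=\frac1n\sum_i\ell(v_i,y_i)$.
Let $\hat y_Z$ minimize $f(\cdot,y)$ over the column space of a matrix $Z$; as in \cite{may}, minimizers are assumed to exist.
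The risk of $Z$ is $\cR_{\by}(Z)=\EE_\epsilon f(\hat y_Z,\by)$.

\begin{proposition}[after May et al.]
\label{prop:gen}
Let $G:=\EE_{\by}[\cR_{\by}(\tX)-\cR_{\by}(X)]$ and $\rho:=\EE\|Q\by\|^2$.
\begin{enumerate}
\item[(i)] We have $\rho\le\tr\Sigma-d\lambda_{\min}(\Sigma)\,\ov$, with equality if $\Sigma=I$ and $k\le d$.
\item[(ii)] For the squared loss, $G=\big(\rho-(d-k)\tau^2\big)/n$.
\item[(iii)] If $\ell$ is $L$-Lipschitz in each argument and $\ell(v',v)\ge\ell(v,v)$ for all $v,v'$, then $G\le L\sqrt{\rho/n}+2L\tau$.
\end{enumerate}
\end{proposition}

Setting $\tau^2=c^2\tr(\Sigma)/n$ gives Theorems~1 and~2 of \cite{may} and their versions for general $\Sigma$.
The exact identity in their Theorem~1 should be read with $k\le d$, since for $k>d$ and $\Sigma=I$ one has $\rho=d-k\ov$.
The proof, in Appendix~\ref{app:gen}, is a condensed form of theirs.

\section{Related Work}
\label{sec:related}
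The score and the problem are due to May et al.~\cite{may}.
Their Appendix~B.4 studies $\|QX\|_F^2$ as an alternative measure of compression quality and identifies it with a weighted form of the score.
They do not use it to analyze quantization.

The inequality $\sigma_{\min}\|QU\|_F\le\|X-\tX\|_F$ inside our proof is not new.
It belongs to the perturbation theory of singular subspaces and orthogonal projections that goes back to Wedin~\cite{wedin}.
Xu~\cite{xu} reviews bounds of this type by Sun and others, and obtains this one in the proof of his Theorem~3.3.
Drineas and Ipsen use the same annihilation step, and the same lower bound on $\|QX\|$ \cite[Theorems~2.1 and~6]{di}.
Theorem~\ref{thm:main} could be deduced from these results, although we have not seen this done.
Appendix~\ref{app:main} proves the case needed directly, with no assumption that the ranks agree.

Shrinking an unbiased estimate to lower its mean squared error is also standard.
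In distributed optimization it turns an unbiased compressor into a contractive one; see, for example, \cite[Section~1.1]{qrz}.
We borrow that device for Theorem~\ref{thm:optimal}, whose exact worst-case formula we have not found elsewhere.
Other recent work on stochastic rounding of matrices concerns its effect on the small singular values \cite{dexter,ma}.

\section{Conclusion and Future Work}
\label{sec:conclusion}
The overlap guarantee for uniform quantization follows from one projection and the width of a cell.
Randomness is needed only to improve the bound, and unbiasedness alone yields the optimal one.
Our extremal examples have $n$ much larger than $d$.
It would be interesting to determine the worst case when the ratio $d/n$ is fixed.

\appendix

\section{The Short Proof of the Quantization Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The orthogonal projection $Q=I-\tU\tU^T$ satisfies $Q\tX=0$.
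By Pythagoras, $\|QU\|_F^2=d-\|\tU^TU\|_F^2=d(1-\ov)$.
Hence
\[
a^2n\,(1-\ov)
=\sigma_{\min}^2\|QU\|_F^2
\le\|QUSV^T\|_F^2
=\|Q(X-\tX)\|_F^2
\le\|X-\tX\|_F^2
\le4n\delta^2 .
\]
The first inequality holds because $S$ scales each column of $QU$ by at least $\sigma_{\min}$ and $V$ is orthogonal.
The second holds because $Q$ is an orthogonal projection.
The third holds because each of the $nd$ entries moves by at most $2\delta/\sqrt d$.

Dividing by $a^2n$ gives $1-\ov\le4\delta^2/a^2$.
Since $a\le1$, this is at most $20\delta^2/a^4$ for every outcome of the rounding, which implies \eqref{eq:original}.
\end{proof}

\section{Unbiased Rounding: Refinements and Optimality}
Write $C=\tX-X$.
Since $\tX VS^{-1}=U+CVS^{-1}$ and $Q\tX=0$, for every $t\in\RR$ we have
\begin{equation}
QU=Q\big((1-t)U-t\,CVS^{-1}\big).
\label{eq:shrink}
\end{equation}
Put $m:=1-\delta$, so that the outermost cell midpoints are $\pm m/\sqrt d$.
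Then $w=\delta^2-(a-m)_+^2$ lies in $[0,\delta^2]$.

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
\textbf{Step 1: the upper bound.}
Take squared norms in \eqref{eq:shrink}, drop the projection on the right, and then take expectations.
The cross term vanishes because $\EE C=0$.
By Lemma~\ref{lem:var} below,
\[
d\,\EE[1-\ov]
\le(1-t)^2d+t^2\,\frac{\EE\|C\|_F^2}{\sigma_{\min}^2}
\le d\Big((1-t)^2+t^2\frac{w}{a^2}\Big).
\]
The choice $t=a^2/(a^2+w)$ gives $\EE[1-\ov]\le w/(a^2+w)$.
The second inequality of the theorem follows from $w\le\delta^2$.

\medskip\noindent
\textbf{Step 2: the extremal matrices.}
Fix $d$, $b$ and $a$, and let $n\to\infty$ through multiples of $2^d$.
Put $h=\max(a,m)$.
Let $N$ be the least multiple of $2^d$ with $N\ge na^2/h^2$, and put $h_n=a\sqrt{n/N}$.
Then $N\le n$, $h_n\le h\le1$, and $h_n\to h$.
Let $X$ contain each vector of $\{\pm h_n/\sqrt d\}^d$ as a row $N/2^d$ times, together with $n-N$ zero rows.
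Then $X^TX=(a^2n/d)I$, so \eqref{eq:hyp} holds and we may take $U=X/\sigma_{\min}$.

By \eqref{eq:var} below, the rounding variances of the entries tend uniformly to $w/d$.
Indeed, if $a\ge m$, then $N=n$, and every entry is at distance $(a-m)/\sqrt d$ from the midpoint of its cell.
If $a<m$, then $w=\delta^2$, and every entry is within $(m-h_n)/\sqrt d$ of $0$ or $\pm m/\sqrt d$.
All three points are midpoints, since the number of cells is odd.

\medskip\noindent
\textbf{Step 3: their limiting score.}
Let $\tX$ be the stochastic uniform quantization of $X$, and put $A=\frac dnX^T\tX$ and $B=\frac dn\tX^T\tX$.
Unbiasedness gives $\EE A=a^2I$.
Independence and Step~2 give $\EE B\to(a^2+w)I$.
Each entry of $A$ or $B$ is an average of $n$ independent variables in $[-1,1]$, so it has variance at most $1/n$.
Since $d$ is fixed, $A\to a^2I$ and $B\to(a^2+w)I$ in probability.

In particular, $B$ is invertible with probability tending to one.
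On that event $\tU\tU^T=\tX(\tX^T\tX)^{-1}\tX^T$, so
\[
\ov=\frac{\tr(AB^{-1}A^T)}{d\,a^2}.
\]
Thus $\ov\to a^2/(a^2+w)$ in probability.
Because $0\le\ov\le1$, it follows that $\EE[1-\ov]\to w/(a^2+w)$.
\end{proof}

It remains to compute the rounding variance.

\begin{lemma}
\label{lem:var}
Under \eqref{eq:hyp}, every unbiased $b$-bit rounding satisfies $\EE\|C\|_F^2\le nw$.
\end{lemma}

\begin{proof}
Let $M_{ij}$ be the midpoint of a cell containing $X_{ij}$.
The variable $\tX_{ij}-M_{ij}$ has absolute value $\delta/\sqrt d$ and mean $X_{ij}-M_{ij}$.
Its variance is therefore
\begin{equation}
\EE C_{ij}^2=\delta^2/d-(X_{ij}-M_{ij})^2.
\label{eq:var}
\end{equation}
Summing gives $\EE\|C\|_F^2=n\delta^2-\|X-M\|_F^2$.
Now $\|X\|_F\ge\sqrt d\,\sigma_{\min}=a\sqrt n$ and $\|M\|_F\le m\sqrt n$.
Hence $\|X-M\|_F\ge(a-m)_+\sqrt n$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spectrum}}
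\label{app:spectrum}

\begin{proof}
By independence and \eqref{eq:var}, the matrix $\EE[C^TC]$ is diagonal with entries at most $n\delta^2/d$.
Let $u_j$ and $v_j$ be the columns of $U$ and $V$.
Column $j$ of \eqref{eq:shrink}, together with $\EE C=0$, gives
\[
\EE\|Qu_j\|^2\le(1-t)^2+t^2\,\frac{\EE\|Cv_j\|^2}{\sigma_j^2}\le(1-t)^2+t^2\frac{\delta^2}{a_j^2}.
\]
For $t=a_j^2/(a_j^2+\delta^2)$, the right side equals $\delta^2/(a_j^2+\delta^2)$.
Sum over $j$ and use $\sum_j\|Qu_j\|^2=d(1-\ov)$.
\end{proof}

\section{The Generalization Bounds}
\label{app:gen}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Put $P=I-Q=\tU\tU^T$.

(i) We have $\rho=\tr\Sigma-\tr(U^TPU\,\Sigma)$.
The matrix $U^TPU$ is positive semidefinite with trace $\max(d,k)\,\ov$.
Both claims follow.

(ii) Least squares gives $\hat y_{\tX}=Py$, so $\hat y_{\tX}-\by=P\epsilon-Q\by$.
These two terms are orthogonal, whence $n\cR_{\by}(\tX)=k\tau^2+\|Q\by\|^2$.
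The same formula for $X$ reads $n\cR_{\by}(X)=d\tau^2$, since $\by$ lies in the column space of $X$.
Subtract and average over $\by$.

(iii) By Cauchy--Schwarz, $f$ is $L'$-Lipschitz in each argument, where $L'=L/\sqrt n$.
Since $P\by$ lies in the column space of $\tX$,
\[
f(\hat y_{\tX},\by)
\le f(\hat y_{\tX},y)+L'\|\epsilon\|
\le f(P\by,y)+L'\|\epsilon\|
\le f(\by,\by)+L'\|Q\by\|+2L'\|\epsilon\|.
\]
The assumption on $\ell$ gives $f(\by,\by)\le f(\hat y_X,\by)$.
Take expectations and use $\EE\|Q\by\|\le\sqrt\rho$ and $\EE\|\epsilon\|\le\tau\sqrt n$.
\end{proof}

\end{document}
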